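# Potential Reduction with $q<n+\sqrt n$: Two Lower Bounds and an $O(\sqrt n\,L)$ Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund showed that primal-scaling potential reduction with parameter $q=n+n^t$ solves a linear program in $O(n^{\max\{t,1-t\}}L)$ iterations, a bound that is smallest at $t=1/2$. We determine how far the branch $0\le t<1/2$ can be improved by changing the step lengths and the test for dual steps.

The exponent $1-t$ survives two kinds of change. First, keep Freund's dual steps and allow arbitrary primal moves. For large $n$, on *every* linear program whose optimal partition has a fixed fraction of the variables on each side, $\Omega(n^{1-t}\ln(1/\varepsilon))$ iterations are then needed as the tolerance $\varepsilon$ tends to zero. Second, allow arbitrary dual steps, and let the primal step length be any continuous, permutation-invariant function of the scaled data that meets a mild decrease condition. An explicit instance then requires $\Omega(n^{1-t}\ln(1/\varepsilon))$ iterations from some well-centered start. The exact line search is asymptotically just as slow on this instance.

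The two changes together do lower the exponent. We give an algorithm that uses Freund's directions and a discontinuous step rule, and that takes $O(\sqrt n\,L)$ iterations for every $q$ between $n+1$ and $n+\sqrt n$, under the usual bound on the initial potential. This order is optimal among methods with the same type of dual step.

**Key Words:** Linear program, potential function, affine scaling, line search, lower bound.

## 1. Introduction

Potential functions entered linear programming with the projective algorithm of Karmarkar [10]. Gonzaga [8] found that affine scaling can replace the projective transformation, and Ye [19] and Freund [6] obtained $O(\sqrt n\,L)$ iteration methods of this kind. Their primal steps follow the scaled projected gradient of

$$F=q\ln(x^Ts)-\sum_{j=1}^n\ln x_j ,$$

and they revise the dual solution when this gradient is shorter than a threshold $\gamma$.

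Section 5 of [6] examines the choice of $q$. For $q=n+n^t$ with $0\le t\le 1/2$, it takes $\gamma=.22\,n^{t-1/2}$ and proves a bound of $O(n^{1-t}L)$ iterations. Thus $q=n+1$ costs a factor $\sqrt n$ more than $q=n+\sqrt n$. This comparison is between upper bounds. It leaves open whether the loss comes from the analysis, the threshold, the step lengths, or the potential function itself.

The closest earlier lower bounds are those of Bertsimas and Luo [5]. They construct instances on which several potential reduction algorithms need $\Omega(\sqrt n\,L)$ iterations, even with line searches. Anstreicher [3] and Powell [14] give slow instances for Karmarkar's algorithm. Allamigeon et al. [2] show that a broad class of logarithmic barrier methods is not strongly polynomial. On the positive side, $O(\sqrt n\,L)$ bounds are known for modified projective methods (see Goldfarb and Shaw [7]), whose directions differ from those studied here.

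In Section 3, we allow arbitrary primal moves and bound the number of dual steps from below by an integral along the central path. The bound applies to each linear program, rather than to a constructed one. Suppose each side of the optimal partition contains at least $\sigma^* n\ge 9\sqrt n$ indices. Then Freund's threshold forces asymptotically at least $(\sigma^*)^2n^{1-t}\ln(1/\varepsilon)/52$ dual steps, with or without line searches.

In Section 4, we allow arbitrary dual steps and show that the obstacle is then the *continuity* of the step rule. For $n$ even and $1\le q-n\le\sqrt n/5$, every continuous, permutation-invariant rule with a mild decrease property has an orbit on which each step divides the gap by at most $1+4(q-n)/n$. We also compute the asymptotic rate of the exact line search on the same instance.

In Section 5, we remove both obstacles. The algorithm there uses constant thresholds, and it takes a unit step whenever the line search gains too little. For $n+1\le q\le n+\sqrt n$, it needs $O(\sqrt n\,L)$ iterations from any interior start with suitably bounded potential. So for $t<1/2$ the loss is real, but the potential function does not force it. The same analysis improves the bound for Algorithm 1 of [6] from $O(nL)$ to $O(\sqrt n\,L)$, under the starting hypothesis that [6] uses for its Algorithm 2.

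Several ingredients come from elsewhere. Integrals along the central path appear as complexity measures in Sonnevend, Stoer, and Zhao [18], and the splitting of its speed into primal and dual parts appears in Nesterov and Todd [13]. The zigzagging of steepest descent on quadratics was analyzed by Akaike [1], and the benefit of departing from the exact step by Raydan and Svaiter [15], among others. Our unit steps resemble the correctors of Mizuno, Todd, and Ye [11], and rest on the quadratic convergence estimate of Roos and Vial [17]. The proofs in Section 5, though not the algorithm, use projective coordinates as in Bayer and Lagarias [4].

We close in Section 6 with the limits of these results.

## 2. Notation and Preliminaries

The vector of ones is $e$, the norm is Euclidean, and $X=\operatorname{diag}(x)$. We consider the pair

$$\text{LP: }\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{LD: }\ \max\{b^T\pi: A^T\pi+s=c,\ s\ge0\}.$$

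We assume that $A$ has full row rank, that both problems have strictly positive feasible solutions, and that $c^Tx$ is not constant on the feasible region. Write $q=n+\nu$, where $\nu\ge1$.

For feasible $x>0$ and $s>0$, put $z=b^T\pi$, $\Delta=x^Ts=c^Tx-z$, and $\mu=\Delta/q$. The primal potential is $F(x,z)=q\ln\Delta-\sum_j\ln x_j$. The primal-dual potential is

$$G(x,s)=F(x,z)-\sum_j\ln s_j=\nu\ln\Delta+\Psi(x,s)+n\ln n, \tag{2.1}$$

where $\Psi(x,s)=n\ln(x^Ts/n)-\sum_j\ln(x_js_j)\ge0$.

Let $P$ be the orthogonal projection onto the null space of $AX$. For $\lambda>0$, define

$$d(\lambda)=P(Xc/\lambda-e),\qquad d=d(\mu),\qquad k=\|(I-P)e\|^2=n-\|Pe\|^2 .$$

A *primal step* replaces $x$ by $X(e-\tau d)$. Its *gain* is the resulting decrease in $F$, which is also the decrease in $G$. By Proposition A.1 of the Appendix, for $\tau\|d\|<1$ the gain is

$$-q\ln\Big(1-\tau\,\frac{\|d\|^2+e^Td}{q}\Big)+\sum_j\ln(1-\tau d_j)\ \ge\ \tau\|d\|^2-\frac{\tau^2\|d\|^2}{2(1-\tau\|d\|)}. \tag{2.2}$$

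In particular, the step $\tau=\min\{1,1/(4\|d\|)\}$ gains at least

$$\tfrac13\|d\|\min\{\|d\|,\tfrac14\}. \tag{2.3}$$

An *exact line search* maximizes the gain. If the feasible part of the search ray ends at a point with zero gap, the search returns that optimal point. Otherwise, for $d\ne0$, $F$ tends to $+\infty$ at the end of the ray, so a maximizer exists.

The vector

$$\hat s(\lambda)=\lambda X^{-1}(e+d(\lambda))=X^{-1}\big(PXc+\lambda(I-P)e\big)$$

satisfies the equations of LD for some $\pi$, and

$$x^T\hat s(\lambda)=\lambda\big(n+e^Td(\lambda)\big)=\mu(n+e^Td)-k(\mu-\lambda). \tag{2.4}$$

Suppose $\|d\|<\gamma<1$. Since $\|d(\lambda)\|\to\infty$ as $\lambda\to0$, there is a smallest $\tilde\mu>0$ with $\|d(\tilde\mu)\|=\gamma$, and $\tilde\mu<\mu$. The dual step of [6] replaces $s$ by $\tilde s=\hat s(\tilde\mu)>0$. By (2.4) and Proposition A.1,

$$x^T\tilde s\le\mu(n+\gamma\sqrt n),\qquad \Psi(x,\tilde s)\le\frac{\gamma^2}{2(1-\gamma)}. \tag{2.5}$$

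Given a positive feasible starting pair with gap $\Delta^0$ and a tolerance $\varepsilon<\Delta^0$, we state upper bounds in terms of

$$\Lambda=\ln(\Delta^0/\varepsilon)+\Psi(x^0,s^0)/\nu .$$

By (2.1), the gap is at most $\varepsilon$ once $G$ has fallen by $\nu\Lambda$. If $\varepsilon=2^{-L}$ and $G(x^0,s^0)\le n\ln n+O(\nu L)$, then $\Lambda=O(L)$. In this notation, Theorem 5.1 of [6] gives $O(1+(n/\nu)\Lambda)$ iterations for $\nu\le\sqrt n$.

## 3. A Lower Bound for Arbitrary Primal Steps

Fix $\gamma\le1/4$. Call a run *admissible* if each of its moves is of one of the following two kinds.

a) Replace $x$ by any positive feasible point.

b) If $\|d\|<\gamma$, replace $s$ by any dual feasible $s'>0$ with $x^Ts'\le x^Ts$ and $G(x,s')\le G(x,\tilde s)$.

For $t\le1/2$, the algorithm of Theorem 5.1 of [6] is admissible, by (2.4). It remains so with the primal and dual line searches suggested there. Set

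$$\rho=(\nu+2\gamma\sqrt n)/n .$$

Let $x(\lambda)$, $s(\lambda)$ be the central path, defined by $x_js_j=\lambda$. Let $z(\lambda)$ and $k(\lambda)$ be the corresponding values of $z$ and $k$. Differentiation gives $\lambda X^{-1}\dot x=Pe$ and $\lambda S^{-1}\dot s=(I-P)e$. Hence

$$\lambda\frac{d}{d\lambda}\sum_j\ln x_j(\lambda)=n-k,\qquad \lambda\frac{d}{d\lambda}\sum_j\ln s_j(\lambda)=k,\qquad \frac{dz}{d\lambda}=-k. \tag{3.1}$$

In this section we assume $b\neq0$, so that $k>0$ and no positive dual solution is optimal. A dual solution $s$ has *level* $\lambda$ if its objective value is $z(\lambda)$. Once one dual iterate has a level, so do all later ones. If $s$ has level $\lambda$, then $\sum_j s_j/s_j(\lambda)=n$. The arithmetic-geometric mean inequality therefore gives

$$G(x,s(\lambda))\le G(x,s)\quad\text{for all feasible }x>0. \tag{3.2}$$

We use one standard proximity result [12, Theorem 4.1.13]: if $\|d(\mu)\|\le\gamma<1$, then $\|X^{-1}x(\mu)-e\|\le\gamma/(1-\gamma)$. For $\gamma\le1/4$ it implies $\|X(\mu)^{-1}x-e\|\le2\gamma$, and

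$$|x^Ts(\mu)-n\mu|\le2\gamma\sqrt n\,\mu,\qquad \sum_j\ln\frac{x_j(\mu)}{x_j}\le2\gamma\sqrt n. \tag{3.3}$$

We measure progress along the path by

$$J(\lambda',\lambda'')=\int_{\lambda'}^{\lambda''}\sigma(\lambda)\,\frac{d\lambda}{\lambda},\qquad \sigma(\lambda)=\frac{\min\{k(\lambda),\,n-k(\lambda)\}}{n},$$

with $J(\lambda',\lambda'')=0$ if $\lambda'\ge\lambda''$.

**Lemma 3.1 (Reach of a Dual Step).** *Suppose $\rho\le1$. If an admissible dual step changes the level from $\lambda_0$ to $\lambda_1$, and $T=\ln(\lambda_0/\lambda_1)$, then*

$$J(\lambda_1,\lambda_0)\le3\sqrt{\rho T}+3\rho T .$$

**Proof.** If $T\le16\rho$, then $J(\lambda_1,\lambda_0)\le T/2\le2\sqrt{\rho T}$. So assume $T>16\rho$. Let $x$ and $\mu$ be the values at which the step is taken. If $\mu<\lambda_0$, then (3.1) and (3.3) give

$$J(\mu,\lambda_0)\le\frac{z(\mu)-z(\lambda_0)}{n\mu}=\frac{q\mu-x^Ts(\mu)}{n\mu}\le\rho .$$

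Thus, in all cases,

$$J(\lambda_1,\lambda_0)\le2\rho+V,\qquad\text{where } V=\max\{0,\ J(\lambda_1,\mu)-\rho\}. \tag{3.4}$$

Suppose $V>0$, so that $\lambda_1<\mu$. Put $\Gamma(\lambda)=G(x,s(\lambda))$. By (3.2) and admissibility, $\Gamma(\lambda_1)\le G(x,\tilde s)$. Then (2.1), (2.5), and (3.3) yield

$$\Gamma(\lambda_1)-\Gamma(\mu)\le\gamma^2+\nu\ln\frac{n+\gamma\sqrt n}{n-2\gamma\sqrt n}\le\gamma^2+\frac{6\nu\gamma}{\sqrt n}\le n\rho^2. \tag{3.5}$$

On the other hand, by (3.1),

$$\Gamma(\lambda_1)-\Gamma(\mu)=\int_{\lambda_1}^{\mu}k(\lambda)g(\lambda)\frac{d\lambda}{\lambda},\qquad g(\lambda)=1-\frac{q\lambda}{x^Ts(\lambda)}. \tag{3.6}$$

For $\lambda\le\mu$, the arithmetic-geometric mean inequality, (3.1), and (3.3) give

$$\frac{x^Ts(\lambda)}{n\lambda}=\frac1n\sum_j\frac{x_j}{x_j(\lambda)}\ge\exp\Big(J(\lambda,\mu)-\frac{2\gamma}{\sqrt n}\Big).$$

Since $q/n\le\exp(\nu/n)$, it follows that

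$$g(\lambda)\ge1-\exp\big(\rho-J(\lambda,\mu)\big)\ge-2\rho .$$

Moreover, $g(\lambda)\ge0$ for $\lambda_0\le\lambda\le\mu$, because there $x^Ts(\lambda)\ge x^Ts(\lambda_0)=q\mu$. So the negative part of the integrand in (3.6) is confined to $[\lambda_1,\lambda_0]$, and it contributes at least $-2n\rho T$. Since $k\ge n\sigma$, the range where $J(\lambda,\mu)\ge\rho$ contributes at least

$$n\int_0^V(1-\exp(-v))\,dv\ \ge\ \frac{nV^2}{2+V},$$

by Proposition A.2. Comparison with (3.5) gives $V^2/(2+V)\le\rho^2+2\rho T\le3\rho T$. Hence $V\le3\rho T+\sqrt{6\rho T}$, which also holds if $V=0$. Substitute this and $2\rho\le\frac12\sqrt{\rho T}$ into (3.4). ∎

**Theorem 3.1 (Lower Bound on Each Instance).** *Let $b\ne0$. Suppose an admissible run lowers the level from $\lambda_0$ to $\lambda_K<\lambda_0$ in $K$ dual steps. Put $T=\ln(\lambda_0/\lambda_K)$, and let $\bar\sigma=J(\lambda_K,\lambda_0)/T$ be the average of $\sigma$. If $\bar\sigma\ge3\rho$, then*

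$$K\ \ge\ \frac{(\bar\sigma-3\rho)^2}{9\rho}\,T .$$

**Proof.** The hypothesis implies $\rho\le1/6$. Sum Lemma 3.1 over the dual steps and apply the Cauchy-Schwarz inequality. This gives $\bar\sigma T\le3\sqrt{\rho KT}+3\rho T$. ∎

As $\lambda\to0$, the central path converges to a strictly complementary optimal pair $(x^*,s^*)$; see [16]. The supports $B$ of $x^*$ and $N$ of $s^*$ form the *optimal partition*. If the primal and dual optimal solutions are unique, $|B|$ is the number of rows of $A$.

**Corollary 3.1.** *Suppose $\sigma^*=\min\{|B|,|N|\}/n>3\rho$. Consider any admissible run whose gap tends to zero, and let $K(\varepsilon)$ be the number of dual steps it uses to reach gap $\varepsilon$. Then*

$$\liminf_{\varepsilon\to0}\frac{K(\varepsilon)}{\ln(1/\varepsilon)}\ \ge\ \frac{(\sigma^*-3\rho)^2}{9\rho}.$$

**Proof.** If $b=0$, the bounded optimal set is $\{0\}$. So $B\ne\emptyset$ implies $b\neq0$. On the central path, $(I-P)e=(I-P)X^{-1}x^*$ and $Pe=PS^{-1}s^*$. Hence

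$$k\le\|X^{-1}x^*\|^2\to|B|,\qquad n-k\le\|S^{-1}s^*\|^2\to|N| .$$

Thus $k(\lambda)\to|B|$ and $\sigma(\lambda)\to\sigma^*$. By (3.1), $c^Tx^*-z(\lambda)\sim|B|\lambda$, so a gap of at most $\varepsilon$ requires a level of $O(\varepsilon)$. Apply Theorem 3.1, starting from the first dual iterate that has a level. ∎

**Remark 3.1.** Let $\nu=n^t\le\sqrt n$ and $\sigma^*\ge9/\sqrt n$, so that $\sigma^*\ge6\rho$.

a) With Freund's threshold $\gamma=.22\,n^{t-1/2}$, we have $\rho=1.44\,n^{t-1}$. The bound in Corollary 3.1 is then at least $(\sigma^*)^2n^{1-t}/52$.

b) With any $\gamma\le1/4$, we have $\rho\le1.5/\sqrt n$. The bound is then at least $(\sigma^*)^2\sqrt n/54$.

The corresponding worst-case bounds need no limit. For $n$ even, minimize $\sum_{j\le n/2}x_j$ subject to $x_j=1$ for $j>n/2$, starting from $x^0=s^0=e$. Here $\sigma\equiv1/2$, and reaching gap $\varepsilon$ requires $T\ge\ln(n/(2\varepsilon))$.

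## 4. A Lower Bound for Arbitrary Dual Steps

Remark 3.1 suggests enlarging $\gamma$. We now show that no change in the dual steps is enough by itself.

The pair $(P,d)$ determines the scaled feasible region, and it determines $F$ on that region up to a constant. A *step rule* assigns to each such pair with $d\ne0$ a number $\tau(P,d)\ge0$ with $e-\tau d>0$. It may depend on $n$ and $q$. Call the rule *regular* if

- (R1) it is continuous;
- (R2) it is unchanged when the variables are permuted;
- (R3) its gain exceeds $4\nu^2/n$ whenever $\|d\|=1$.

For $\nu=n^t$ with $t<1/2$, the gain required in (R3) tends to zero with $n$. By (2.2), the following rules are therefore regular for large $n$: the fixed steps of [6], the damped Newton step $\tau=1/(1+\|d\|)$, and exact minimization over $\tau\|d\|\le\alpha$ for fixed $\alpha\in(0,1)$.

For $n$ even, consider

$$\text{LP}_0:\quad \min\{e^Tx:\ x_1=\dots=x_{n/2},\ \ x_{n/2+1}=\dots=x_n,\ \ x\ge0\}.$$

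Here $b=0$. Every dual solution has $z=0$, so dual steps affect neither $d$ nor the gap. The range of $P$ consists of the vectors that are constant on each half, and we write these as pairs. Put $\theta=\nu/n$ and $r=1+\theta$. Since $d=x/\mu-e$ and $e^Tx=q\mu$, every positive feasible point has the form

$$x=\mu\,(r+u,\ r-u),\qquad d=(\theta+u,\ \theta-u),\qquad |u|<r .$$

One particular step length exchanges the two halves.

**Lemma 4.1 (The Exchanging Step).** *Let $u^2\le1/n$ and $\tau^*(u)=2/(1+3\theta+u^2/r)$. The step $\tau^*(u)$ replaces $u$ by $-u$, divides the gap by at most $1+4\theta$, and gains at most $4\nu^2/n$.*

**Proof.** For any $\tau$,

$$(r\pm u)\big(1-\tau(\theta\pm u)\big)=r\big(1-\tau(\theta+u^2/r)\big)\mp u\big(\tau(1+2\theta)-1\big).$$

At $\tau=\tau^*(u)$, the right side equals $\kappa\,(r\mp u)$, where

$$\kappa=\frac{1+\theta-u^2/r}{1+3\theta+u^2/r}.$$

Since $u^2\le1/n\le\theta$, we have $1<1/\kappa\le1+4\theta$. Exchanging the halves does not change $F$, and multiplying $x$ by $\kappa$ adds $\nu\ln\kappa$. So the gain is at most $4\nu\theta$. ∎

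**Theorem 4.1 (Lower Bound for Regular Rules).** *Let $n$ be even and $1\le\nu\le\sqrt n/5$. For every regular rule, $\mathrm{LP}_0$ has a starting pair with $\Delta^0=n$ and $\Psi(x^0,s^0)\le1$ from which at least*

$$\frac{n}{4\nu}\,\ln\frac{\Delta^0}{\varepsilon}$$

*primal steps are needed to reach gap $\varepsilon$. This holds for every $\varepsilon<\Delta^0$, however and whenever $s$ is replaced by another dual feasible solution.*

**Proof.** On $\mathrm{LP}_0$ the rule is a function $\tau(u)$. It is continuous by (R1) and even by (R2). Let $u_1=(1/n-\theta^2)^{1/2}$, the value at which $\|d\|=1$.

We claim that $\tau(u_1)<\tau^*(u_1)$. The function $\exp(F/q)$ is a positive affine function divided by a positive concave one, so $F$ is quasiconvex. Hence the steps at $u_1$ that gain more than $4\nu^2/n$ form an interval. This interval contains $\tau(u_1)$, by (R3). It contains $1/4$, because that step gains at least $5/24>4/25$ by (2.2). It does not contain $\tau^*(u_1)$, by Lemma 4.1. Since $\tau^*(u_1)>1$, the claim follows.

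If $\tau(0)\le\tau^*(0)$, choose $u=0$. The iterates then keep $u=0$, and each step reduces the gap by no more than the exchanging step would. Otherwise, the intermediate value theorem provides $u\in(0,u_1)$ with $\tau(u)=\tau^*(u)$. Both functions are even, so the iterates alternate between $u$ and $-u$ forever.

In both cases every step divides the gap by at most $1+4\theta<\exp(4\nu/n)$. Take $x^0=(1+u/r,\,1-u/r)$ and $s^0=e$. Then $\Delta^0=n$ and $\Psi=-\frac n2\ln(1-u^2/r^2)\le1$. ∎

Since $\Lambda\le1+\ln(\Delta^0/\varepsilon)$ for this start, the theorem matches the $O((n/\nu)\Lambda)$ bound of [6].

**Remark 4.1.** The degeneracy of $\mathrm{LP}_0$ is not essential. Perturb $x^0$ so that its entries are distinct, and put $b=Ax^0$. The new problem has a unique, nondegenerate optimal vertex. The dual feasible region is bounded and unchanged, so all bounds $z=b^T\pi$ tend to zero uniformly with the perturbation. By (R1), any fixed number of primal iterates then converge to those above, uniformly over the choice of dual steps. For a given rule and a given $\varepsilon$, the same step count is therefore needed on a nondegenerate problem.

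The unrestricted exact line search can be analyzed directly. It is slow from almost every start.

**Proposition 4.1 (Rate of the Exact Line Search).** *On $\mathrm{LP}_0$, from any start with $u\ne0$, the ratio of successive gaps under exact line searches converges to $n/(n+2\nu)$.*

**Proof.** Label the halves so that $u>0$. Then $d_1>|d_2|$; put $\chi=d_2/d_1$. The search ends at some $\tau\in(0,1/d_1)$. Marking new values by $+$, stationarity reads

$$\frac{d_1d_1^+}{1-\tau d_1}+\frac{d_2d_2^+}{1-\tau d_2}=0 .$$

Thus $d_1^+=-\xi\chi\,d_2^+$, where $\xi=(1-\tau d_1)/(1-\tau d_2)\in(0,1)$. Since $d_1^++d_2^+=2\theta>0$, we get $d_2^+>|d_1^+|$. So the halves trade roles, and $|\chi^+|=\xi|\chi|$.

Because $|\chi|$ never increases, $|u|=\theta(1-\chi)/(1+\chi)$ stays bounded away from zero. Also,

$$\xi=\frac{x_1^+}{x_2^+}\cdot\frac{x_2}{x_1}<\frac{r-|u|}{r+|u|}.$$

Hence $\chi\to0$, so that $d_2\to0$ and $d_2^+\to2\theta$. Finally, $|\tau d_2|\le|\chi|$, and therefore

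$$\frac{\mu^+}{\mu}=\frac{(1+d_2)(1-\tau d_2)}{1+d_2^+}\ \to\ \frac1{1+2\theta}.\qquad ∎$$

## 5. An $O(\sqrt n\,L)$ Iteration Algorithm for $n+1\le q\le n+\sqrt n$

The two lower bounds indicate what a faster method must do. When $k$ is comparable to $n$, a dual step with constant $\gamma$ makes enough progress. When $k$ is small, $F$ has a long valley in the direction $Pe$, and the exact line search zigzags across it. We will show that two unit steps align the gradient with this valley.

We measure progress by the largest gap that is compatible with the current potential:

$$D(x,z)=\sup\{c^Tx'-z:\ x'>0\text{ feasible},\ F(x',z)\le F(x,z)\}.$$

A primal step with nonnegative gain does not increase $D$.

**Lemma 5.1.** *We have $\Delta\le D\le\Delta\exp(\Psi(x,s)/\nu)$. If replacing $s$ by $s'$ lowers the gap from $\Delta$ to $\Delta'$ and changes $D$ to $D'$, then*

$$D/D'\ \ge\ 1+(\Delta/\Delta'-1)\exp(-\Psi(x,s')/\nu). \tag{5.1}$$

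**Proof.** The inequality $F(x',z)\le F(x,z)$ is equivalent to $G(x',s)\le G(x,s)$. The first statement thus follows from (2.1).

In the supremum, only points with $c^Tx'\ge c^Tx$ matter. For these, $F(x',z)-F(x,z)$ is nondecreasing in $z$. So any such point that competes in $D'$ also competes in $D$, and $D\ge D'+\Delta-\Delta'$. Divide by $D'$ and apply the first statement to $D'$. ∎

We next introduce coordinates in which $F$ is convex. Fix $(x,z)$, and let $a=PXc/\mu=d+Pe$. For $h$ in the range of $P$, put

$$\eta=a^Th/q,\qquad v=h-\eta e .$$

If $\eta<1$ and $e+v>0$, then $x'=X\big(e+h/(1-\eta)\big)$ is positive and feasible, with gap $\Delta'=\Delta/(1-\eta)$. Every positive feasible $x'$ arises in this way, from $h=(\Delta/\Delta')(X^{-1}x'-e)$. Write $\varphi(h)=F(x',z)-F(x,z)$ and $\omega(y)=y-\ln(1+y)$. Since $\nu\eta-e^Tv=d^Th$,

$$\varphi(h)=-\sum_j\ln(1+v_j)-\nu\ln(1-\eta)=d^Th+\sum_j\omega(v_j)+\nu\,\omega(-\eta). \tag{5.2}$$

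Put $\beta=e^Td/\sqrt n$ and $E=\beta+\|d\|^2$. Call $(x,z)$ a *valley state* if

$$\|d\|\le.02\qquad\text{and}\qquad\beta\ge\frac{\nu}{\sqrt n}+\frac{k}{8n}.$$

At a valley state,

$$0<\beta\le\|d\|,\quad \nu\le\beta\sqrt n,\quad k+\nu\le8\beta n,\quad \|Pe\|^2\ge.84\,n,\quad q\le1.02\,n. \tag{5.3}$$

A step or an iteration is *successful* if it divides $D$ by at least $1+1/(20000\sqrt n)$, or reaches zero gap. At a valley state, a very small gain suffices.

**Lemma 5.2 (Primal Step).** *At a valley state, any primal step that gains at least $E/500$ is successful.*

**Proof.** Let $x'$, with coordinates $h$ and gap $\Delta'$, be any point with $\varphi(h)\le-E/500$. We must show that $D(x,z)\ge\big(1+1/(20000\sqrt n)\big)\Delta'$. If $\eta\le-1/\sqrt n$, this follows from $D\ge\Delta=(1-\eta)\Delta'$.

Suppose $\eta>-1/\sqrt n$. Since $d^Th=d^Tv+\eta\beta\sqrt n$, equation (5.2) gives

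$$\sum_j\omega(v_j)+\nu\,\omega(-\eta)\le\|d\|\|v\|+\beta .$$

By Proposition A.1,

$$\|v\|^2\le2(1+\|v\|)(\|d\|\|v\|+\beta)\le.04(1+\|v\|)^2 .$$

Hence $\|v\|\le1/4$. The first of these inequalities now gives $\|v\|\le2.5\|d\|+\sqrt{2.5\beta}\le3\sqrt E$. Also $\omega(-\eta)\le.025$, so $|\eta|\le1/4$.

Move from $h$ along $h+\alpha Pe$ for $0\le\alpha\le\alpha_0=10^{-4}/\sqrt n$. The derivatives of $\eta$ and $v$ with respect to $\alpha$ are constant. By (5.3),

$$|1-\dot\eta|=\frac{|k+\nu-\beta\sqrt n|}{q}\le8\beta,$$

$$\|\dot v\|=\|(1-\dot\eta)e-(I-P)e\|\le8\beta\sqrt n+\sqrt{8\beta n}\le4\sqrt{\beta n}.$$

On the whole segment, therefore, $\|v\|\le\min\{.3,\ 3.1\sqrt E\}$ and $|\eta|\le.3$. Differentiating (5.2),

$$\dot\varphi=\beta\sqrt n+\sum_j\frac{v_j\dot v_j}{1+v_j}+\frac{\nu\eta\dot\eta}{1-\eta}\ \le\ (1+18+1)\,E\sqrt n .$$

So $\varphi$ rises by at most $20E\sqrt n\,\alpha_0=E/500$, and the endpoint has $\varphi\le0$. Its gap is then at most $D(x,z)$, which gives

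$$\frac{D(x,z)}{\Delta'}\ge\frac{1-\eta}{1-\eta-\alpha_0\dot\eta}\ge1+\frac{.84\,\alpha_0}{1.25}\ge1+\frac{\alpha_0}{2}.\qquad ∎$$

**Lemma 5.3 (Dual Step).** *Suppose $\|d\|<.01$. Compute $\tilde s$ with $\gamma=.22$, and replace $s$ by $\tilde s$ if this lowers the gap. Either this step is successful, or it divides the gap by less than $1.005$ and leaves a valley state.*

**Proof.** Let $\Delta'\le\Delta$ be the resulting gap. By (2.5), $\Psi(x,\tilde s)\le.04$. If $\Delta/\Delta'\ge1+1/(200\sqrt n)$, the step is successful by (5.1).

Otherwise the new gradient, $d+(\Delta/\Delta'-1)a$, has norm at most $.02$, because $\|a\|\le\sqrt n+.01$. Let $d$ and $\mu$ now denote the new values. Since $\tilde\mu$ is the smallest root, we still have $\tilde\mu<\mu$. Taking norms in $\tilde\mu\,d(\tilde\mu)=\mu d+(\mu-\tilde\mu)Pe$ gives

$$1-\frac{\tilde\mu}{\mu}\ge\frac{.2}{\sqrt n+.22}\ge\frac1{8\sqrt n}.$$

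Whether or not $\tilde s$ was accepted, $q\mu\le x^T\tilde s$. By (2.4), this implies $e^Td\ge\nu+k/(8\sqrt n)$. ∎

These lemmas suggest the following method, which we number after the two algorithms of [6].

**Algorithm 3.** $(A,b,c,x,s,q,\varepsilon)$

**Step 1. Test for Termination.** If $x^Ts\le\varepsilon$, stop.

**Step 2. Project the Gradient.** Compute $P$ and $d$. If $\|d\|\ge.01$, go to Step 4.

**Step 3. Try a Dual Step.** Compute $\tilde s$ with $\gamma=.22$. If $x^T\tilde s<x^Ts$, set $s=\tilde s$ and recompute $d$.

**Step 4. Take a Primal Step.** Find $\tau$ by an exact line search. If its gain is less than $\|d\|/400$, set $\tau=1$ instead. Set $x=X(e-\tau d)$ and return to Step 1.

Each iteration uses a single projection matrix. By (2.3), the line search can be rejected only if $\|d\|<.0075$, and the unit step then gains at least $\|d\|^2/3$. Thus neither $F$ nor $D$ ever increases.

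**Lemma 5.4 (Two Unit Steps Suffice).** *Among three consecutive iterations, the first of which executes Step 3, at least one is successful.*

**Proof.** Let $\ell$ denote the length of the component of $d$ orthogonal to $Pe$. At any valley state, (5.3) gives

$$\|d\|^2=\ell^2+\frac{n\beta^2}{\|Pe\|^2}\le\ell^2+1.2\,\beta^2. \tag{5.4}$$

Consider an unsuccessful iteration that executes Step 3. By Lemma 5.3, it enters Step 4 at a valley state. By Lemma 5.2, its gain is less than $E/500\le1.02\|d\|/500<\|d\|/400$. So the line search was rejected, $\beta\le\|d\|<.0075$, and $\|d\|^2/3<E/500$. The last inequality implies

$$\|d\|^2\le\beta/100. \tag{5.5}$$

Let $P^+$ be the projection at the new point $x^+=X(e-d)$, and put $y=P^+(X^+c/\mu-e)$. In this formula $c$ may be replaced by $\hat s(\mu)$, and $X^+\hat s(\mu)/\mu-e$ has entries $-d_j^2$. Hence $\|y\|\le\|d\|^2$, as in [17]. For any $\kappa>0$, the projected gradient at $x^+$ with parameter $\mu/\kappa$ is

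$$\kappa y+(\kappa-1)P^+e. \tag{5.6}$$

The unit step multiplies the gap by $1-\delta$, where $\delta=(\beta\sqrt n+\|d\|^2)/q$. By (5.3) and (5.5),

$$.98\,\beta/\sqrt n\le\delta\le1.01\,\beta/\sqrt n<.01 .$$

Take $\kappa=1/(1-\delta)$ in (5.6). The gradient at the start of the next iteration has norm at most $1.02\beta/.99<.01$. So that iteration also executes Step 3.

Suppose it too is unsuccessful. By Lemma 5.3, it enters Step 4 at a valley state whose gradient is (5.6) with $1+\delta\le\kappa\le1.02$. Its values $\beta^+$ and $\ell^+$ therefore satisfy

$$\beta^+\ge.84\,\delta\sqrt n-1.02\|y\|\ge.8\,\beta,\qquad \ell^+\le1.02\|d\|^2. \tag{5.7}$$

Now assume that all three iterations are unsuccessful, and index their valley states by $(1),(2),(3)$. By (5.5) and (5.7), $\ell_{(2)}\le.013\,\beta_{(2)}$. By (5.4), $\|d_{(2)}\|^2\le1.21\,\beta_{(2)}^2$. By (5.7) again, $\ell_{(3)}\le2\beta_{(3)}^2$.

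We work at the third state and drop the index, so that $\ell\le2\beta^2$ and $\|d\|^2\le1.21\beta^2$. For $h=-\alpha d$, we have $q\eta=-\alpha(\|d\|^2+e^Td)$. Expansion gives $\|v\|^2+\nu\eta^2=\alpha^2M$, where

$$M=\|d\|^2-\frac{(e^Td)^2}{q}+\frac{\|d\|^4}{q}=\ell^2+\frac{n\beta^2}{\|Pe\|^2}\cdot\frac{k+\nu}{q}+\frac{\|d\|^4}{q}.$$

By (5.3), $M\le4\beta^4+9.6\beta^3+1.5\beta^4\le10\beta^3$.

Choose $\alpha=1/(20\beta)$. Then $\alpha^2M\le\beta/40$, so $\|v\|\le1/2$ and $|\eta|\le1/2$. Hence $h$ represents a feasible point on the search ray. By (5.2) and Proposition A.1,

$$\varphi(h)\le-\frac{\|d\|^2}{20\beta}+\frac{\beta}{40}\le-\frac{\|d\|}{40}.$$

The third line search is therefore accepted. But we showed that an unsuccessful iteration that executes Step 3 rejects its line search, a contradiction. ∎

**Theorem 5.1 (Complexity of Algorithm 3).** *Let $\nu\ge1$. From any positive feasible pair, Algorithm 3 stops within $O(1+(\sqrt n+\nu)\Lambda)$ iterations. In particular, if $n+1\le q\le n+\sqrt n$ and $\Lambda=O(L)$, it stops within $O(\sqrt n\,L)$ iterations.*

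**Proof.** We count the iterations that end with a gap above $\varepsilon$. By Lemma 5.1, $D\le\varepsilon\exp(\Lambda)$ at the start, and $D>\varepsilon$ after each such iteration. So $O(\sqrt n\,\Lambda)$ of them are successful. By Lemma 5.4, $O(1+\sqrt n\,\Lambda)$ of them execute Step 3.

By (2.1) and (2.5), an iteration that executes Step 3 raises $G$ by at most $.04$. By (2.3), every other iteration lowers $G$ by at least $10^{-4}/3$. The net decrease of $G$ stays below $\nu\Lambda$. Hence the other iterations number $O(1+\sqrt n\,\Lambda+\nu\Lambda)$. ∎

**Remark 5.1.** Runs of Algorithm 3 are admissible with $\gamma=.22$. By Remark 3.1, no admissible method with $\nu\le\sqrt n$ improves on the order $\sqrt n$. By (2.2), the rule in Step 4 depends on $d$ alone. It satisfies (R2), and it satisfies (R3) for $\nu\le\sqrt n/5$. So continuity cannot be dropped from Theorem 4.1. On $\mathrm{LP}_0$ with $q=n+1$ and $u\neq0$, merely rejecting some line searches reduces the count from asymptotically about $\frac n2\ln(1/\varepsilon)$ to $O(\sqrt n\ln(1/\varepsilon))$.

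Algorithm 1 of [6] uses $\nu=\sqrt n$ and $\gamma=.8$, and its bound there is $O(nL)$. Freund suggests that the smaller threshold of his Algorithm 2 may contribute to its better bound. Lemma 5.1 shows that the smaller threshold is not needed. (For small thresholds, compare Gonzaga [9].)

**Proposition 5.1.** *From any positive feasible pair, Algorithm 1 of [6] reaches gap $\varepsilon$ within $O(1+\sqrt n\,\Lambda)$ iterations.*

**Proof.** By (2.5), each dual step has $\Delta/\Delta'\ge1+1/(9\sqrt n)$ and $\Psi(x,\tilde s)\le1.6$. By Lemma 5.1, there are $O(1+\sqrt n\,\Lambda)$ dual steps. Each raises $G$ by at most $1.6$. Each primal step has $\tau\|d\|=.38$ and $\|d\|\ge.8$, so it lowers $G$ by at least $.18$, by (2.2). Conclude as in Theorem 5.1. ∎

## 6. Concluding Remarks

**The Role of $n+\sqrt n$.** For $0\le t<1/2$, the best worst-case exponent is $1-t$ among admissible methods with Freund's threshold. It is also $1-t$ among methods with a regular step rule and arbitrary dual steps. Among admissible methods with a constant threshold and unrestricted step lengths, it is $1/2$. In this sense, $t=1/2$ is the smallest exponent at which a regular rule can attain $O(\sqrt n\,L)$.

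**Scope.** We do not improve the exponent of [6] for $t>1/2$. Nor do we prove a lower bound for methods in which both the step rule and the dual steps are unrestricted. The constants in Section 5 were chosen to keep the proofs short, and we make no claim about practical performance.

## Appendix

**Proposition A.1.** *Let $\omega(y)=y-\ln(1+y)$, and let $v$ be a vector with $e+v>0$. Then*

$$\sum_j\omega(v_j)\ge\frac{\|v\|^2}{2(1+\|v\|)},\qquad\text{and, if }\|v\|<1,\qquad\sum_j\omega(v_j)\le\frac{\|v\|^2}{2(1-\|v\|)}.$$

**Proof.** We have $\omega(v_j)=v_j^2\int_0^1\frac{y\,dy}{1+yv_j}$, and the denominator lies between $1-\|v\|$ and $1+\|v\|$. ∎

**Proposition A.2.** *For $V\ge0$, we have $V-1+\exp(-V)\ge V^2/(2+V)$.*

**Proof.** The claim is equivalent to $(2+V)\exp(-V)\ge2-V$. The left side is convex for $V\ge0$, and the right side is its tangent at $V=0$. ∎
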